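# Compositional learning of procedural systems with hidden names and return values

Claude

*Autonomous unpublished manuscript*

**Abstract**
Frohme and Steffen showed that a system of procedural automata (SPA) with procedures of sizes $n_1,\dots,n_q$ and total size $n$ can be learned with $n+1$ equivalence queries and $\mathcal O(k\sum_i n_i^2+n\log m)$ membership queries. Here $k$ counts procedures and internal symbols, and $m$ is the length of the longest counterexample. Their theorem requires that every call reveals the procedure it enters and that procedures return no values. We relax both requirements. Calls and returns remain visible and the system remains deterministic, but procedures may share call symbols and return hidden values. Without return values, we learn the canonical minimal system within the same two bounds. With at most $e$ return values per procedure, the bounds grow by a factor of $2^{\mathcal O(e\log e)}$. More generally, learning takes polynomial time for every fixed $\theta$ if each call symbol stands either for at most $\theta$ procedures or only for procedures with at most $\theta$ return values. All hypotheses are deterministic procedural systems. They can be exponentially smaller than the single-entry automata that existing visibly pushdown learners construct. As a corollary, deterministic visibly recursive automata are learnable in polynomial time.

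**Keywords** Active automata learning · Procedural systems · Call abstraction · Recursive state machines · Visibly pushdown languages

## 1 Introduction

Model checking and model-based testing need a model of the software under examination. Active automata learning builds such a model from experiments. For a recursive program, a useful model keeps the procedures apart, because a monolithic automaton can be large and hard to read.

Frohme and Steffen [8] achieve this with *systems of procedural automata* (SPAs), which are finite automata that call each other. By their Theorems 4 and 5, the canonical SPA can be inferred with at most $n+1$ equivalence queries and

$$\mathcal O\Big(k\sum_{i=1}^q n_i^2+n\log m\Big)\tag{1}$$

membership queries. This rests on two assumptions. The observed call symbol must determine the behavior of the callee, and the callee must pass no information back. Hidden arguments violate the first assumption, and hidden results violate the second. The conclusion of [8] proposes *call abstraction*, in which several procedures share a call symbol, as future work.

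Listing 1 shows the running example of [8] with the procedure names removed from the traces. No SPA accepts this language. With one call symbol, an SPA has one procedure, so accepting `<<c>>` would force it to accept `<c>`.

```
F -> <a> | <a F a> | <b> | <b F b> | <G> | <>
G -> <c> | <c G c> | <F>
```

**Listing 1** The palindrome system, started at `F`, with one call symbol `<` and the return symbol `>`.

This paper extends the theorem of [8] to deterministic systems of this kind. Each state has at most one callee per call symbol, but the learner does not see which one. The callee ends in one of several *exits* (return values), which the learner does not see either. We prove three results.

- **Hidden names cost nothing.** If every procedure has one exit, the canonical minimal system is learned with at most $n+1$ equivalence queries and the membership bound (1). The result of [8] is the special case in which all call symbols differ (Theorems 3 and 4).
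- **Hidden return values are fixed-parameter tractable.** With at most $e$ exits per procedure, the same algorithm exceeds these bounds by a factor of at most $2^{\mathcal O(e\log e)}$ (Theorems 3 and 4).
- **Only one side of each interface must be small.** Let $\theta$ be fixed. Suppose that each call symbol labels at most $\theta$ procedures, or labels only procedures with at most $\theta$ exits. Then learning takes polynomial time. The learner is told neither $\theta$ nor which alternative holds for which symbol (Theorem 5).

Our learner represents a procedure by a set of calling contexts, which we call a *probe*. The observations at a call site show which executions of the callee the caller must tell apart. When no existing probe is suitable, we derive a new one from the probe of the caller. By determinism, a derived probe observes no more hidden procedures than its parent does. This bounds the hypothesis independently of the recursion depth.

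### Outline

Section 2 reviews earlier work and fixes notation, and Sect. 3 defines the model. Section 4 introduces probes and the two learning phases. Section 5 analyzes counterexamples, and Sect. 6 assembles the algorithm. Section 7 proves the main theorems, Sect. 8 compares them with results for other automaton models, and Sect. 9 concludes.

## 2 Related work and preliminaries

We use Angluin's minimally adequate teacher [4]. A *membership query* asks whether a word belongs to the target language $L$. An *equivalence query* submits a hypothesis and receives either a confirmation or an arbitrary word on which the hypothesis is wrong.

Our model is a form of deterministic recursive state machine. The parameter $\theta$ is modeled on the one that Alur, Etessami and Yannakakis [2] use for the analysis of a given machine. Dubrulle et al. [7] recently introduced *visibly recursive automata* (VRAs), which extend SPAs by shared call symbols. They show that deterministic VRAs strictly extend SPAs, and they name efficient learning of VRAs as a long-term goal. Corollary 1 settles the deterministic case.

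The learners for visibly pushdown automata (VPAs) in [11, 13, 15] construct *single-entry* automata, by which we mean that the observed call determines the next state. This normal form can cost exponentially many states [3]. Michaliszyn and Otop [17] learn arbitrary deterministic VPAs when the learner may read and write the stack. Minimizing deterministic VPAs is NP-complete [9].

Polynomial learnability is already available if hypotheses may leave the model class. Single-exit systems accept simple deterministic languages, which Ishizaka [12] learns with general context-free grammars as hypotheses. Deterministic VPAs can be encoded as multiplicity tree automata, which are learnable too [10, 16]. Neither route returns a deterministic procedural system. All our hypotheses are such systems.

Several ingredients come from earlier work. The local tables follow [4, 19]. Learning the label of a transition through the rows of its successors is used for symbolic automata in [5]. Passing the relevant distinctions from a caller down to a callee appears, for a given automaton, in [1]. The search in Sect. 5 is Shapiro's divide-and-query method [20]. The canonical single-exit system is analogous to the minimal deterministic top-down tree automaton [18]. Our contribution is the construction and reuse of probes, together with the resulting bounds.

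**Definition 1 (Well-matched words)** Let $\Sigma=\Sigma_{call}\uplus\Sigma_{int}\uplus\{r\}$ be a finite alphabet. The set $WM$ of *well-matched words* is the least set that contains $\varepsilon$ and $\Sigma_{int}$ and is closed under concatenation and under $x\mapsto cxr$ for $c\in\Sigma_{call}$. A *step* is an internal symbol or a word $cxr$ with $x\in WM$. We call $x$ the *body* of $cxr$.

Every non-empty well-matched word is uniquely of the form $gz$ with a step $g$ and $z\in WM$.

The *kernel* of a function $f$ on a set $A$ is the equivalence $f(x)=f(x')$ on $A$. It is *trivial* if it has one class. The Bell number $B_j$ counts the partitions of a $j$-element set. We have $B_2=2$ and $B_{e+1}\le(e+1)^e$.

## 3 Systems with hidden interfaces

**Definition 2 (Hidden-interface SPA)** A *hidden-interface SPA* (HSPA) $S$ consists of procedures $P_1,\dots,P_q$, where $P_1$ is initial. Each procedure $P$ has

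- a label in $\Sigma_{call}$;
- a finite set of states $Q_P$ with an initial state $\iota_P$;
- a number $e_P\ge1$ of exits and a map $out\colon Q_P\to\{0,\dots,e_P\}$;
- successors $\delta(p,a)\in Q_P\cup\{\bot\}$ for $p\in Q_P$ and $a\in\Sigma_{int}$;
- for each $p\in Q_P$ and $c\in\Sigma_{call}$, either no callee, or one callee $R$ labeled $c$ and successors $\delta(p,c,j)\in Q_P\cup\{\bot\}$ for $1\le j\le e_R$.

The symbol $\bot$ denotes a failed run. The output $0$ means that the procedure cannot return in this state.

**Definition 3 (Language)** Put $out(\bot)=0$, $\delta^*(\bot,w)=\bot$, $\delta^*(p,\varepsilon)=p$, $\delta^*(p,a)=\delta(p,a)$ and $\delta^*(p,gz)=\delta^*(\delta^*(p,g),z)$. Write $P(x)=out(\delta^*(\iota_P,x))$, and let

$$\delta^*(p,cxr)=\begin{cases}\delta(p,c,R(x))&\text{if $(p,c)$ has callee $R$ and $R(x)\neq0$,}\\ \bot&\text{otherwise.}\end{cases}$$

If $c_0$ is the label of $P_1$, then $L(S)=\{c_0xr\mid x\in WM,\ P_1(x)\ne0\}$.

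We write $n_i=|Q_{P_i}|$, $n=\sum_i n_i$ and $k=|\Sigma_{int}|+q$, and we call $n$ the *size* of $S$. Let $d_c$ be the number of procedures labeled $c$, and let $e_c$ be their largest number of exits ($0$ if there are none). Define

$$e=\max_c e_c,\qquad\theta=\max_c\min(d_c,e_c).$$

The system is *single-exit* if $e=1$.

An SPA is a single-exit HSPA with $d_c=1$ for all $c$, whose accepting states are those with output $1$. In this case $n$ and $k$ have the same meaning as in [8].

Every HSPA runs as a deterministic VPA that pushes the calling state and the call symbol. Conversely, a deterministic VPA for a subset of $c_0\,WM\,r$ becomes an HSPA of polynomial size. Take one copy of its states for each call symbol and each state entered on that symbol, and use the current state as the exit. One further copy, which reports acceptance, is the initial procedure. For a single-entry VPA this gives $\theta\le2$.

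From now on, $S$ is any HSPA with $L(S)=L$. We assume $L\neq\emptyset$, since our first equivalence query identifies the empty language.

## 4 Essentials of HSPA inference

**Definition 4 (Contexts and probes)** The pair $(c_0,r)$ is a $c_0$-*context*. If $(u,v)$ is a context, $s,z\in WM$ and $c\in\Sigma_{call}$, then $(usc,rzv)$ is a $c$-context. A $c$-*probe* is a finite set $\pi$ of $c$-contexts. Its value on $x\in WM$ is

$$f_\pi(x)=\{(u,v)\in\pi\mid uxv\in L\}.$$

One evaluation of $f_\pi$ takes $|\pi|$ membership queries. By the kernel of $\pi$ we mean that of $f_\pi$. We write $\pi_0=\{(c_0,r)\}$.

We also use a dummy body $\dagger$ that always fails. For every expression $w$ containing $\dagger$, put $f_\pi(w)=\emptyset$ and $P(w)=0$. Write $X^\dagger=X\cup\{\dagger\}$.

For $s\in WM$, $c\in\Sigma_{call}$ and a finite set $Z\subseteq WM$, the *derived probe* is

$$\pi[s,c,Z]=\{(usc,rzv)\mid(u,v)\in\pi,\ z\in Z\}.$$

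It has equal values on $x$ and $x'$ if and only if $f_\pi(scxrz)=f_\pi(scx'rz)$ for all $z\in Z$.

### 4.1 Localization theorem

**Definition 5 (Support)** A set $T$ of procedures labeled $c$ *supports* a $c$-probe $\pi$ if each $(u,v)\in\pi$ satisfies one of the following:

- $uxv\notin L$ for all $x\in WM$;
- there are $P\in T$ and $A\subseteq\{1,\dots,e_P\}$ such that $uxv\in L\Leftrightarrow P(x)\in A$ for all $x\in WM$.

Supports occur only in the analysis. The learner never computes them.

**Theorem 1 (Localization of probes)** *The set $\{P_1\}$ supports $\pi_0$, and the set of all procedures labeled $c$ supports every $c$-probe. If $T$ supports $\pi$, then:*

1. *Every subset of $\pi[s,c,Z]$ has a support of size at most $|T|$.*
2. *There is a partition of $\{0,\dots,e_P\}$ for each $P\in T$ with the following property. For $x,x'\in WM^\dagger$, we have $f_\pi(x)=f_\pi(x')$ if and only if $P(x)$ and $P(x')$ share a block for all $P\in T$.*
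3. *For $s\in WM$, the function $z\mapsto f_\pi(sz)$ depends only on the tuple $(\delta^*(\iota_P,s))_{P\in T}$. It is constantly $\emptyset$ if all entries are $\bot$.*

*Proof* After reading $s$, each procedure in $T$ has at most one callee for $c$, whatever suffix follows. These callees support the derived probe. The details are in the Appendix. □

### 4.2 Exploration phase

The algorithm has a parameter $M\subseteq\Sigma_{call}$, the set of *shared* symbols. All calls with a shared symbol will enter the same hypothesis procedure. Theorems 3 and 4 use $M=\emptyset$.

For each call symbol $c$, the learner stores a finite set $X_c\subseteq WM$ of bodies and a list $\Pi_c$ of $c$-probes. Let $\lambda_c$ be the last probe in $\Pi_c$, or the empty probe $\emptyset$ if the list is empty.

Each stored probe $\pi$ has finite sets $S_\pi,Z_\pi\subseteq WM$ of access words and suffixes, both containing $\varepsilon$. Put

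$$row_\pi(w)=(f_\pi(wz))_{z\in Z_\pi}.$$

A row is *null* if all its entries are $\emptyset$. By convention, $f_\pi(\bot z)=\emptyset$, so $row_\pi(\bot)$ is null. The current *size* is $N=\sum_cN_c$, where $N_c=\sum_{\pi\in\Pi_c}|S_\pi|$.

The sets and lists only grow, and a stored probe never changes. We maintain three invariants.

- **(I1)** The words in $S_\pi$ have non-null, pairwise distinct rows.
- **(I2)** The probes in $\Pi_c$ have non-trivial, pairwise distinct kernels on $X_c^\dagger$.
- **(I3)** For $c\in M$, the list $\Pi_c$ increases under inclusion.

Enlarging $X_c$ or $Z_\pi$ preserves all three.

**Definition 6 (Sites and servers)** A *site* is a triple $(\pi,s,c)$ with a stored probe $\pi$, $s\in S_\pi$ and $c\in\Sigma_{call}$. Its *demand* is the kernel of $x\mapsto row_\pi(scxr)$ on $X_c^\dagger$.

- If $c\notin M$, a *server* of the site is a probe in $\Pi_c\cup\{\emptyset\}$ whose kernel on $X_c^\dagger$ equals the demand.
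- If $c\in M$, the server is $\lambda_c$, provided that its kernel on $X_c^\dagger$ refines the demand.

By (I2), a site has at most one server. A site with trivial demand always has one. The demand is also the kernel of $\pi[s,c,Z_\pi]$ on $X_c^\dagger$.

Let $G=\Sigma_{int}\cup\{cxr\mid c\in\Sigma_{call},\ x\in X_c\}$. Exploration applies two rules until neither is applicable.

- **(R1)** If $s\in S_\pi$, $g\in G$, and $row_\pi(sg)$ is neither null nor the row of a word in $S_\pi$, add $sg$ to $S_\pi$.
- **(R2)** If $(\pi,s,c)$ has no server, choose an inclusion-minimal $\tau\subseteq\pi[s,c,Z_\pi]$ whose kernel on $X_c^\dagger$ is the demand. Let $\sigma=\tau$ if $c\notin M$, and $\sigma=\lambda_c\cup\tau$ if $c\in M$. Append $\sigma$ to $\Pi_c$. Set $S_\sigma=\{\varepsilon\}$ and $Z_\sigma=\{\varepsilon,x\}$ for some $x\in X_c$ with $f_\sigma(x)\ne\emptyset$.

In (R2) the demand is non-trivial, so $x$ exists and (I1) holds. If $c\notin M$, the kernel of $\sigma$ is new because the site had no server. If $c\in M$, it is strictly finer than that of $\lambda_c$, and hence than those of all earlier probes in $\Pi_c$. Thus both rules preserve the invariants, and each increases $N$ by one.

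When no rule applies, we construct a hypothesis $H$. For $s\in S_\pi$ and $g\in G$, let $[sg]$ be the element of $S_\pi\cup\{\bot\}$ with the same row as $sg$. We also put $[sc\dagger r]=\bot$. Each $\pi\in\Pi_{c'}$ yields a procedure $H_\pi$ labeled $c'$:

- Its states are $S_\pi$, with initial state $\varepsilon$ and $out(s)=f_\pi(s)$.
- Its exits are the non-empty values in $f_\pi(S_\pi\cup X_{c'})$. The value $\emptyset$ plays the role of $0$.
- Its internal transitions are $\delta(s,a)=[sa]$.
- Let $\sigma$ serve $(\pi,s,c)$. If $\sigma=\emptyset$, there is no callee. Otherwise the callee is $H_\sigma$, and $\delta(s,c,f_\sigma(x))=[scxr]$ for all $x\in X_c$ with $f_\sigma(x)\neq\emptyset$. Any other exit leads to $\bot$.

The last item is well defined because the kernel of a server refines the demand. The initial procedure is $H_{\pi_0}$. We use the convention $H_\emptyset(x)=\emptyset$.

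**Lemma 1** *Let $\sigma$ serve $(\pi,s,c)$, and let $x\in WM$ and $x'\in X_c^\dagger$ satisfy $H_\sigma(x)=f_\sigma(x')$. Then $\delta^*(s,cxr)=[scx'r]$ in $H_\pi$.*

*Proof* For a non-empty common value, this is the definition of the transition. If the value is $\emptyset$, the left side is $\bot$. In that case $f_\sigma(x')=f_\sigma(\dagger)$, so the demand identifies $x'$ with $\dagger$. Hence $row_\pi(scx'r)$ is null. □

### 4.3 Verification phase

A *claim* is a triple $(\pi,s,w)$ with a stored probe $\pi$, $s\in S_\pi$ and $w\in WM$. It is *wrong* if

$$f_\pi(sw)\ne out(\delta^*(s,w)),$$

where the right side is computed in $H_\pi$. A claim with $w=\varepsilon$ is never wrong and has no children. A claim $(\pi,s,gz)$ with first step $g$ has up to two children:

- $(\pi,s',z)$, if $s'=\delta^*(s,g)$ is not $\bot$;
- $(\sigma,\varepsilon,x)$, if $g=cxr$ and the server $\sigma$ of $(\pi,s,c)$ is not empty.

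A *fault* is a wrong claim without a wrong child. Let $(\pi,s,gz)$ be a fault, and let $s'=\delta^*(s,g)$. The first child is either absent or correct, so $f_\pi(s'z)=out(\delta^*(s,gz))$. Therefore

$$f_\pi(sgz)\ne f_\pi(s'z).\tag{2}$$

We compute $row_\pi(sg)$ and refine as follows.

- **Case A:** $row_\pi(sg)=row_\pi(s')$. Add $z$ to $Z_\pi$ and $sg$ to $S_\pi$.

If the rows differ, $g$ cannot be internal, by the definition of $H$. Write $g=cxr$, and let $\sigma$ serve $(\pi,s,c)$.

- **Case B:** the rows differ and $f_\sigma(x)\notin f_\sigma(X_c^\dagger)$. Add $x$ to $X_c$.
- **Case C:** the rows differ and $f_\sigma(x)\in f_\sigma(X_c^\dagger)$. Add $x$ to $X_c$, and apply (R2) to $(\pi,s,c)$.

**Lemma 2 (Progress)** *The refinement is well defined and preserves the invariants. Cases A and C increase $N$ by one. Case B adds to $f_\sigma(X_c)$ a new non-empty value that lies in $f_\sigma(S_\sigma)$.*

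*Proof* In Case A, (2) separates $sg$ from $s'$. The old suffixes separate $sg$ from every other element of $S_\pi\cup\{\bot\}$. Hence $sg$ is new and (I1) is preserved.

In the other two cases $f_\sigma(x)=H_\sigma(x)$, because the second child is correct or $\sigma=\emptyset$. In Case B this value is non-empty, so it is the output of a state of $H_\sigma$.

In Case C, choose $x'$ in the old set $X_c^\dagger$ with $f_\sigma(x')=f_\sigma(x)$. Lemma 1 gives $s'=[scx'r]$, so $row_\pi(scxr)\ne row_\pi(scx'r)$. Once $x$ is added, the demand separates $x$ from $x'$ and $\sigma$ does not. Thus $\sigma$ no longer serves the site.

No other probe serves it either. For $c\in M$, only $\lambda_c=\sigma$ is eligible. For $c\notin M$, a server would have the same kernel as $\sigma$ on the old set $X_c^\dagger$, so it would equal $\sigma$ by (I2). Hence (R2) applies. □

## 5 Efficient counterexample analysis

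A counterexample belongs to $L$ or to $L(H)$, so it has the form $c_0wr$ with $w\in WM$. The claim $(\pi_0,\varepsilon,w)$ is then wrong. One search below this claim locates both the invocation and the position at which to refine.

**Theorem 2 (Cost of counterexample analysis)** *From a counterexample of length at most $m$, a fault can be found with $\mathcal O(\log m)$ evaluations of stored probes.*

*Proof* The claim $(\pi_0,\varepsilon,w)$ and its descendants form a binary tree, which can be built without queries. By induction on $|w|$, it has at most $|w|+1$ nodes.

We maintain a connected part $U$ of this tree with two properties. Its root is wrong, and any child of a node of $U$ that lies outside $U$ is correct. Initially $U$ is the whole tree.

While $t=|U|\ge2$, descend from the root of $U$, always to the child with the largest subtree in $U$. Stop at the first node $y$ whose subtree has at most $2t/3$ nodes. That subtree has at least $\max(1,t/3-1/2)\ge t/5$ nodes.

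Test $y$ with one probe evaluation. If $y$ is wrong, replace $U$ by its subtree. Otherwise delete that subtree from $U$. Both properties are preserved, and at most $4t/5$ nodes remain. When a single node remains, it is a fault. □

## 6 The algorithm

### 6.1 Initialization

The first hypothesis accepts nothing. Its counterexample $c_0x_0r\in L$ reveals $c_0$. We set

$$X_{c_0}=\{x_0\},\quad\Pi_{c_0}=(\pi_0),\quad S_{\pi_0}=\{\varepsilon\},\quad Z_{\pi_0}=\{\varepsilon,x_0\}.$$

All other sets and lists are empty. The invariants hold, and $N=1$.

### 6.2 Refinement

**Algorithm 1** Learn($M$)

```
1: initialize as in Sect. 6.1
2: loop
3:     apply (R1) and (R2) until neither is applicable
4:     pose an equivalence query for H
5:     if H is correct then return H
6:     find a fault in the counterexample (Theorem 2)
7:     refine by Case A, B or C
```

Answers to membership queries are cached.

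**Lemma 3 (Cost of a run)** *As long as its size is at most $N$, Algorithm 1 poses at most $2N+1$ equivalence queries and uses time polynomial in $|\Sigma|$, $N$ and $m$.*

*Proof* The initialization and Cases A and C each increase the size, so together they occur at most $N$ times. By Lemma 2, Case B occurs at most $|S_\sigma|$ times for each $\sigma$, and so at most $N$ times in total. This bounds the equivalence queries and gives $\sum_c|X_c|\le2N$. The rules are applied at most $N$ times, and $|Z_\pi|\le|S_\pi|+1$.

A minimal set $\tau$ in (R2) is found by deleting redundant contexts one at a time. In any ordering of $\tau$, each context strictly refines the kernel of its predecessors, since it could otherwise be deleted. Consequently,

$$|\tau|<\text{the number of classes of the demand}.\tag{3}$$

Thus $|\tau|\le2N$, and every stored probe has $\mathcal O(N^2)$ contexts.

All stored bodies and suffixes are factors of counterexamples. A new access word extends an old one by a step of length at most $m$, so access words have length at most $Nm$. Each application of (R2) increases the largest context length by $\mathcal O(Nm)$. All queried words therefore have length $\mathcal O(N^2m)$, and every operation takes polynomial time. □

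### 6.3 Choosing the shared symbols

Sharing is useful for a symbol that labels few procedures with many exits. The following wrapper finds a suitable set $M$.

**Algorithm 2** Learning without knowledge of the interfaces

```
1: t ← 1, M ← ∅
2: loop
3:     run Learn(M) from scratch; abort as soon as some N_c exceeds t
4:     if the run returns H then return H
5:     let c be the symbol that caused the abort
6:     if c ∉ M then M ← M ∪ {c}
7:     else t ← 2t, M ← ∅
```

## 7 Correctness and complexity

We first bound the size reached by Algorithm 1. Put

$$\beta=B_{e+1}-1,\qquad\gamma=e\beta.$$

Then $\gamma=2^{\mathcal O(e\log e)}$, and $\beta=\gamma=1$ for single-exit systems.

**Lemma 4 (Size bounds)** *Let $d=\max(\{1\}\cup\{d_c\mid c\in M\})$. The following hold throughout Algorithm 1.*

1. *If $c\in M$, then $N_c\le(n+1)^{2d}$. If $c\notin M$, then $N_c\le(B_{e_c+1})^d(n+1)^{2d}$.*
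2. *If $M=\emptyset$, each stored probe $\pi$ can be assigned to a procedure $P_i$ such that $\{P_i\}$ supports $\pi$. Each procedure receives at most $\beta$ probes. A probe assigned to $P_i$ has at most $n_i$ access words, at most $e$ non-empty values and at most $e$ contexts.*

*Proof* Every stored probe has a support of size at most $d$. We prove this by induction on the order of creation, using Theorem 1. The probe $\pi_0$ is supported by $\{P_1\}$. A probe for $c\in M$ is supported by the $d_c\le d$ procedures labeled $c$. Every other probe is a subset of a probe derived from an earlier one, so Theorem 1(1) applies.

By (I1) and Theorem 1(3), distinct access words of $\pi$ give distinct tuples of states. Hence $|S_\pi|\le(n+1)^d$.

Let $c\in M$. By (I2) and (I3), the kernels of the probes in $\Pi_c$ form a strictly refining chain. By Theorem 1(3), each has at most $(n+1)^d$ classes. Thus $|\Pi_c|\le(n+1)^d$.

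Let $c\notin M$. By Theorem 1(2), the kernel of a probe in $\Pi_c$ is determined by at most $d$ pairs, each consisting of a procedure labeled $c$ and a partition. There are at most $nB_{e_c+1}$ such pairs. Now (I2) gives $|\Pi_c|\le(1+nB_{e_c+1})^d$, which proves part 1.

For part 2 we have $d=1$. Supports are non-empty because the kernels are non-trivial, so we assign $\pi$ to the member $P_i$ of a one-element support. By (I2), probes assigned to $P_i$ induce distinct non-trivial partitions of $\{0,\dots,e_{P_i}\}$. There are at most $\beta$ of these. The access words of $\pi$ reach distinct states of $P_i$, and none reaches $\bot$ because the rows are non-null. Finally, $f_\pi$ takes at most $e+1$ values on $WM^\dagger$, one of which is $\emptyset$. Hence (3) gives $|\pi|\le e$ for every probe created by (R2), and $|\pi_0|=1$. □

**Theorem 3 (Correctness and termination)** *Let $L\ne\emptyset$ be accepted by an HSPA of size $n$ with at most $e$ exits per procedure. Then Learn($\emptyset$) returns an HSPA for $L$ after at most $\gamma n+1$ equivalence queries, in time polynomial in $|\Sigma|$, $\gamma n$ and $m$. Every hypothesis has size at most $\beta n$ and at most $e$ exits per procedure.*

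*For $e=1$, the algorithm poses at most $n+1$ equivalence queries and returns a single-exit HSPA of minimum size. This system is unique up to isomorphism and calls whose only successor is $\bot$.*

*Proof* We establish invariance, progress and termination.

- Invariance: By Lemma 4(2), $N\le\beta n$, there are at most $\beta q$ probes, and each has at most $e$ non-empty values.
- Progress: The first counterexample increases $N$, as does every counterexample handled by Case A or C. When a probe $\sigma\in\Pi_c$ is created, $f_\sigma(X_c)$ already contains a non-empty value. By Lemma 2, Case B therefore occurs at most $e-1$ times for $\sigma$.
- Termination: Each exploration phase ends because the rules increase $N$. There are at most $\beta n+(e-1)\beta q\le\gamma n$ counterexamples, so some hypothesis is confirmed. Lemma 3 bounds the time.

The bounds hold for every HSPA accepting $L$, because the learner has no access to the representation. For $e=1$, the result is thus a single-exit system that is no larger than any other single-exit system for $L$. Uniqueness is Lemma 5 in the Appendix. □

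**Theorem 4 (Query complexity)** *Under the assumptions of Theorem 3, Learn($\emptyset$) poses*

$$\mathcal O\Big(\gamma^2k\sum_{i=1}^q n_i^2+\gamma n\log m\Big)$$

*membership queries. For single-exit systems this is the bound (1), however the procedures are labeled.*

*Proof* Consider the final data structure, and let $D$ be its number of probes. Lemma 4(2) gives

$$D\le\beta q,\qquad\sum_\pi|S_\pi|^2\le\beta\sum_i n_i^2.$$

A body enters $X_c$ either together with a new probe in $\Pi_c$, or through Case B, which occurs at most $e-1$ times per probe. Hence $\sum_c|X_c|\le eD\le\gamma q$ and $|G|\le\gamma k$. Probes are evaluated for three purposes.

- Rows of words in $S_\pi\cup S_\pi G$. These require at most $\sum_\pi|S_\pi|(|G|+1)(|S_\pi|+1)=\mathcal O(\gamma\beta k\sum_i n_i^2)$ evaluations. They determine all demands and all sets $\tau$. They also include the row of $sg$ computed during a refinement, because afterwards $sg\in S_\pi$ or $g\in G$.
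- Values $f_\pi(x)$ for $\pi\in\Pi_c$ and $x\in X_c$. There are at most $D\gamma q\le\gamma\beta k\sum_i n_i^2$ of these.
- Counterexample analysis. By Theorems 2 and 3, this takes $\mathcal O(\gamma n\log m)$ evaluations. Lemma 3 with $N\le\beta n$ sharpens this to $\mathcal O(\beta n\log m)$.

Each evaluation takes at most $e$ membership queries, and $e\beta=\gamma$. □

If the target is an SPA, Lemma 4(2) allows at most one probe per call symbol. Every hypothesis is then an SPA with sinks and unused procedures omitted, so Theorems 3 and 4 recover the bounds of [8]. For general targets, the running time remains polynomial up to $e=\mathcal O(\log n/\log\log n)$.

The next theorem also permits procedures with arbitrarily many exits.

**Theorem 5 (Few procedures or few exits)** *Let $L\neq\emptyset$ be accepted by an HSPA of size $n$ with $\min(d_c,e_c)\le\theta$ for every call symbol $c$. Algorithm 2 returns an HSPA for $L$ and uses only HSPAs as hypotheses. Its running time and number of queries are bounded by a fixed polynomial in $|\Sigma|$, $m$ and*

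$$t^*=(\theta+1)^{\theta^2}(n+1)^{2\theta}.$$

*In particular, it runs in polynomial time for every fixed $\theta$.*

*Proof* Each value of $t$ is used for at most $|\Sigma_{call}|+1$ runs. The size in any such run is at most $|\Sigma_{call}|\,t+1$. By Lemma 3, the run succeeds or is aborted within time polynomial in $|\Sigma|$, $m$ and $t$. It remains to show that a threshold $t\ge t^*$ is never doubled.

Let $M^*=\{c\mid e_c>\theta\}$. Every $c\in M^*$ satisfies $d_c\le\theta$. We claim that $M\subseteq M^*$ in all runs with threshold $t\ge t^*$.

This holds in the first such run, where $M=\emptyset$. Whenever it holds, Lemma 4(1) applies with $d\le\theta$. It gives $N_c\le t^*$ for every $c\in M$. It also gives $N_c\le t^*$ for every $c\notin M^*$, since then $B_{e_c+1}\le(\theta+1)^\theta$. An abort can therefore be caused only by a symbol in $M^*\setminus M$. That symbol is added to $M$, which preserves the claim and leaves $t$ unchanged. Hence $t<2t^*$ throughout. □

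The first term of (1) cannot be lowered in general for deterministic learners with $n+1$ equivalence queries, even when all names are visible. This follows from an adversary argument of the kind used for finite automata in [6, 14].

**Proposition 1** *Let $q\ge1$, $h\ge2$, $|\Sigma_{int}|\ge2$ and $k=q+|\Sigma_{int}|\ge7$. Suppose that a deterministic algorithm learns all SPAs with $q$ procedures of $2h+3$ states each, using at most $n+1$ equivalence queries. Then it poses at least $(k-6)qh(h-1)=\Omega(k\sum_i n_i^2)$ membership queries in the worst case.*

*Proof* The adversary keeps $h$ possible targets for each of $(k-2)qh$ transitions. A membership query excludes at most one target, and an equivalence query settles at most one transition. The construction is in the Appendix. □

## 8 A comparison to visibly pushdown and visibly recursive automata

The following languages show that our bounds cannot be obtained by learning a single-entry VPA. For internal symbols $a_1,\dots,a_h$ and distinct call symbols $c_0,c,c'$, let

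$$\begin{aligned}K_h&=\{c_0\,a_i\,c\,x\,r\,r\mid1\le i\le h,\ x\in(\Sigma_{int}\setminus\{a_i\})^*\},\\K'_h&=K_h\cup\{c_0\,c'\,a_i\,r\,a_i\,r\mid1\le i\le h\}.\end{aligned}$$

**Proposition 2** *The language $K_h$ has a single-exit HSPA of size $2h+2$, and $K'_h$ has an HSPA of size $4h+3$ with $\theta=1$. Every deterministic single-entry VPA for either language has at least $2^h$ states. Every HSPA for $K'_h$ has a procedure with at least $h$ exits.*

*Proof* For $K_h$, an initial procedure with $h+2$ states reads $a_i$ and calls a one-state procedure that accepts the internal words without $a_i$. For $K'_h$, add one procedure labeled $c'$ with $h+1$ states that reads $a_i$ and returns $i$. The initial procedure checks this value with $h$ further states.

For $I\subseteq\{1,\dots,h\}$, let $x_I$ list the symbols $a_i$ with $i\in I$. In a single-entry VPA, the state after $c_0a_icx_I$ does not depend on $i$, and the stack does not depend on $I$. The continuation $rr$ is accepted exactly when $i\notin I$. Different sets $I$ therefore require different states.

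In an HSPA for $K'_h$, the callee entered after $c_0c'$ must return distinct non-zero values on $a_1,\dots,a_h$. □

Our learner infers $K_h$ with at most $2h+3$ equivalence queries and $\mathcal O(h^3+h\log m)$ membership queries. The learners of [11, 13, 15] must construct at least $2^h$ states. For $K'_h$, Theorem 5 gives a polynomial bound that follows neither from these learners nor from Theorem 3.

A *deterministic VRA* [7] consists of a starting DFA and further DFAs, each linked to one call symbol and to one symbol of a return alphabet $\Sigma_{ret}$. A transition reads an internal symbol or invokes one of the further DFAs. An invocation reads the call symbol of that DFA, a word it accepts, and its return symbol. No state invokes two DFAs with the same call symbol.

**Corollary 1** *A deterministic VRA with $n$ states can be learned with at most $2n$ equivalence queries, all on deterministic VRAs. The running time and the number of membership queries are polynomial in $n$, $m$ and the alphabet size.*

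*Proof* We encode each return symbol as an internal symbol followed by $r$ and apply Theorem 3. The Appendix shows that every hypothesis can be decoded. □

## 9 Conclusion and future work

The query bounds known for SPAs do not depend on observing procedure names. They hold for all deterministic single-exit systems with visible calls and returns, and the learner still finds a canonical minimal model. Hidden return values add a factor that depends only on their number. Learning remains polynomial when every call symbol has boundedly many procedures or boundedly many exits.

Our results give no polynomial bound when $\theta$ is unrestricted, and we claim minimality only for single-exit systems. Two natural questions are whether the factor $2^{\mathcal O(e\log e)}$ can be reduced to $2^{\mathcal O(e)}$, and whether the exponent of $n$ in Theorem 5 must grow with $\theta$. The algorithms also remain to be evaluated experimentally.

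## Appendix: Proofs

*Proof of Theorem 1* By Definition 3, $\{P_1\}$ supports $\pi_0$, with $A=\{1,\dots,e_{P_1}\}$.

For part 1, let $T'$ consist of the callees of the pairs $(\delta^*(\iota_P,s),c)$ for $P\in T$, whenever these exist. All of them are labeled $c$, and $|T'|\le|T|$. Consider $(u,v)\in\pi$ and $z\in Z$. If $(u,v)$ accepts no body, neither does $(usc,rzv)$. Otherwise take $P$ and $A$ from Definition 5, and put $p=\delta^*(\iota_P,s)$.

If $p=\bot$ or $(p,c)$ has no callee, then $P(scxrz)=0\notin A$ for all $x$. The derived context then accepts no body. If the callee is $R\in T'$, define

$$A'=\{j\in\{1,\dots,e_R\}\mid out(\delta^*(\delta(p,c,j),z))\in A\}.$$

Definition 3 gives $uscxrzv\in L\Leftrightarrow R(x)\in A'$. Hence $T'$ supports $\pi[s,c,Z]$ and all its subsets.

Applying this argument along the inductive definition of contexts shows that each single $c$-context is supported by procedures labeled $c$. The set of all such procedures therefore supports every $c$-probe.

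For parts 2 and 3, fix one pair $(P,A)$ for each context of $\pi$ that accepts some body. For $P\in T$, put two elements of $\{0,\dots,e_P\}$ in the same block if they belong to the same sets $A$ among those paired with $P$. The value $f_\pi(x)$ records exactly which of the conditions $P(x)\in A$ hold. This is also true for $x=\dagger$, because no set $A$ contains $0$. Part 2 follows. Part 3 follows from $P(sz)=out(\delta^*(\delta^*(\iota_P,s),z))$. □

**Lemma 5** *Any two single-exit HSPAs of minimum size for $L\ne\emptyset$ are isomorphic after deleting the calls with $\delta(p,c,1)=\bot$.*

*Proof* Fix a completed run of Learn($\emptyset$), and let $S$ be any single-exit HSPA of minimum size. The final hypothesis is a single-exit system for $L$, so $N=n$. By Lemma 4(2), the assignment of probes to procedures is then a bijection. If $\pi$ is assigned to $P$, the map $s\mapsto\delta^*(\iota_P,s)$ is a bijection from $S_\pi$ to $Q_P$.

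The probe $\pi$ has one context and is not constantly $\emptyset$. Hence $P(x)=1$ if and only if $f_\pi(x)\ne\emptyset$. The state corresponding to $s$ therefore accepts

$$L_{\pi,s}=\{z\in WM\mid f_\pi(sz)\neq\emptyset\}.$$

These languages do not depend on $S$. By (I1), they are non-empty and distinct within a procedure. By (I2), procedures with the same label accept distinct languages $L_{\pi,\varepsilon}$.

The languages determine the initial procedure, the initial states and all outputs. They also determine $\delta^*(p,g)$ for each step $g$. It is the state that accepts the left quotient of the language of $p$ by $g$, or $\bot$ if that quotient is empty.

Finally, consider the set of bodies $x$ with $\delta^*(p,cxr)\ne\bot$. If it is non-empty, the callee is the unique procedure labeled $c$ that accepts this set, and $\delta(p,c,1)$ is the common successor. If it is empty, then there is no callee or $\delta(p,c,1)=\bot$, because every procedure accepts some word. □

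*Proof of Proposition 1* Fix internal symbols $a$ and $b$. Each procedure has states $p_0,\dots,p_h$, $t_0,\dots,t_h$ and a sink. The initial state is $p_0$, and the accepting states are $p_0$ and $t_0$. For $1\le j\le h$, the symbol $a$ leads from $p_{j-1}$ to $p_j$, and $b$ leads from $t_j$ to $t_{j-1}$. Every call leads from $p_0$ to $t_0$.

A *slot* is a triple $(P,j,g)$, where $1\le j\le h$ and $g$ is one of the $k-2$ call or internal symbols other than $a$ and $b$. In $P$, the symbol $g$ leads from $p_j$ to $t_{\varphi(P,j,g)}$, for an unknown value $\varphi(P,j,g)\in\{1,\dots,h\}$. All remaining transitions lead to the sink.

Every word is either rejected for all $\varphi$, or accepted exactly when a certain conjunction of equations $\varphi(P,j,g)=y$ holds. Each single equation has a test word $c_0\,c_P\,a^j\,\bar g\,b^y\,r\,r$. Here $c_P$ labels $P$, and $\bar g$ is $g$ for an internal symbol and $gr$ for a call symbol.

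The adversary keeps a set of candidate values for each slot, initially $\{1,\dots,h\}$.

- If the candidates determine the answer to a membership query, it gives that answer. Otherwise some required equation concerns a slot with at least two candidates, including the required value. The adversary removes this value and rejects.
- On an equivalence query, it picks a slot with two candidates $y\ne y'$. It fixes the slot to $y'$ if the hypothesis accepts the test word for $y$, and to $y$ otherwise. It returns that test word. If no such slot exists, it answers truthfully.

The learner cannot finish before all slots are determined. At most $n+1=q(2h+3)+1\le4qh$ slots are fixed by equivalence queries. At least $(k-6)qh$ slots remain, and each requires $h-1$ membership queries. □

*Proof of Corollary 1* Treat $\Sigma_{ret}$ as a set of internal symbols, and introduce fresh symbols $c_0$ and $r$. Encode a well-matched word by replacing each $\rho\in\Sigma_{ret}$ with $\rho r$ and enclosing the result in $c_0$ and $r$.

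The starting DFA becomes the initial procedure, labeled $c_0$. Every other DFA, with return symbol $\rho$, receives one new state without successors. This state is its only accepting state and is reached on $\rho$ from the former final states. We obtain a single-exit HSPA of size at most $2n-1$ for the encoded language. Run Learn($\emptyset$) on this language, and reject queried words that are not encodings.

By Lemma 4(2), each probe $\pi$ satisfies $f_\pi(x)\neq\emptyset\Leftrightarrow P(x)=1$ for one target procedure $P$. Suppose that $P$ is not initial and has return symbol $\rho$. Every word accepted by $P$ has $\rho$ as its last step and has no other step in $\Sigma_{ret}$. Since $\varepsilon\in Z_\pi$, the rows force the following properties of $H_\pi$:

- the initial state is not accepting;
- an accepting state is entered only on $\rho$, and all its transitions lead to $\bot$;
- every transition on a symbol of $\Sigma_{ret}$ leads to $\bot$ or to an accepting state.

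In $H_{\pi_0}$, all transitions on $\Sigma_{ret}$ lead to $\bot$. No site has a callee for $c_0$, because all corresponding rows are null.

The construction can therefore be reversed on every hypothesis. This yields a deterministic VRA whose encoded language is $L(H)$. A counterexample of length $m$ for this VRA encodes to a counterexample of length at most $2m+2$ for $H$. Theorem 3 gives the claimed bounds. □
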